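\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\DeclareMathOperator{\Aut}{Aut}
\DeclareMathOperator{\supp}{supp}

\title{Ground Encodings of Permutation Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether permutation equations have to be built into congruence closure, or whether they can be replaced by a small set of ground equations over new uninterpreted symbols. The replacement must stay correct when equations between constants are added later. Suppose that the equations for an $n$-ary symbol generate the group $G\le S_n$. If $G$ is primitive, we show that every such encoding has size $\exp(\Omega(\log^{\delta}|G|))$ for each $\delta<1/4$. For arbitrary $G$, let $2^\sigma$ be the maximum of $n$ and the orders of its Sylow subgroups. Then $G$ has an encoding of size $\exp(O(\sigma^5))$, and some subgroup of $G$ needs size $\exp(\Omega(\sigma^{1/15}))$. Hence a class of groups that consists of primitive groups, or is closed under subgroups, has encodings of quasi-polynomial size exactly when its Sylow subgroups have quasi-polynomial order. For encodings that translate each occurrence of the symbol separately, the optimal size is $2^{\Theta(n)}$ for $S_n$ and $|G|^{\Theta(1)}$ for the affine groups $AGL(m,2)$.
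\end{abstract}

\section{Introduction}
Congruence closure~\cite{DST,NO,BTV} decides the consequences of a set of ground equations, and it is the core of equality reasoning in SMT solvers and e-graph systems. In these applications it is used incrementally: terms are registered first, and equations between them arrive as the search proceeds.

A theory can be supported in two ways. One may extend the procedure, or one may translate the theory away and keep the procedure unchanged, in the spirit of Ackermann's reduction~\cite{Ack}. For a commutative symbol $f$ the translation is easy, since it suffices to accompany each equation $f(a,b)\approx c$ by $f(b,a)\approx c$.

Kim and Lynch~\cite{KL} took the first route for \emph{permutation equations} $f(x_1,\ldots,x_n)\approx f(x_{\pi(1)},\ldots,x_{\pi(n)})$. Their motivation was that ordered completion can derive $n!$ equations from two of them. That example concerns one procedure, and it does not exclude a better translation with auxiliary symbols. Better translations do exist. We shall see that size $O(n2^n)$ suffices for their example. We shall also see that a single permutation equation needs only polynomial size, although the order of its permutation can be superpolynomial in $n$.

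In this paper, we ask for which permutation groups $G$ a small translation exists. A translation must consist of ground equations, so that no case splitting is needed, and it must stay correct under equations added later. We consider \emph{pair encodings}, which are instantiated for each pair of occurrences of $f$, and the more restrictive \emph{rule encodings}, which are instantiated once for each occurrence.

Our main result (Corollary~\ref{cor:main}) answers the question for pair encodings at the quasi-polynomial scale, for classes of primitive groups and for classes closed under subgroups. In both cases, small encodings exist exactly when the Sylow subgroups are small. For rule encodings we prove sharper bounds for the symmetric groups and for $AGL(m,2)$ (Corollary~\ref{cor:rule}). No complexity assumption is used. By comparison, a procedure with built-in permutations only has to test strings for isomorphism under $G$, which takes quasi-polynomial time for every $G$~\cite{Babai}.

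The closest earlier work that we know is that of Bessiere, Katsirelos, Narodytska and Walsh~\cite{BKNW}, who used monotone circuits to rule out small CNF decompositions of constraint propagators. We borrow that idea. Our source of hardness for pair encodings is the lower bound for perfect matching of Razborov~\cite{Raz}, in the exponential form of Cavalar, G\"o\"os, Riazanov, Sofronova and Sokolov~\cite{CGRSS}. Once encodings are related to circuits, the case $G=S_n$ is essentially their theorem. Our contribution is the classification over groups, including its upper bound, and the bounds for rule encodings. Rosin, Ullrich and Hack~\cite{RUH} computed the exponential size of an e-graph saturated under associativity and commutativity, which concerns one particular translation. Anders, Brenner and Rattan~\cite{ABR} studied the different question of which groups admit efficient symmetry breaking.

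\section{Preliminaries}
Logarithms are to base $2$, and $[n]=\{1,\ldots,n\}$. A bound of the form $2^{O(\log^{k}n)}$ with $k$ fixed is \emph{quasi-polynomial}. The \emph{size} of a set of equations is its number of symbol occurrences.

Throughout, $f$ has arity $n\ge2$, $E$ is a finite set of permutation equations for $f$, and $G\le S_n$ is the group generated by their permutations. An algebra satisfies $E$ if and only if its interpretation of $f$ is invariant under $G$ (cf.~\cite{AP}). An \emph{$f$-rule} is an equation $f(u_1,\ldots,u_n)\approx u_0$ in which all $u_i$ are constants. By naming subterms, as in~\cite{BTV,KL}, we may assume that $f$ occurs in a ground problem only in $f$-rules.

A \emph{colouring} is a map with domain $[n]$. For colourings $\alpha$ and $\beta$, we write $\alpha\equiv_G\beta$ if $\alpha=\beta\circ g$ for some $g\in G$, and we put
\[
\Gamma(\alpha,\beta)=\{(i,j)\mid \alpha(i)=\beta(j)\}.
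\]
We identify a permutation $g$ with the set $\{(i,g(i))\mid i\in[n]\}$. Thus $\alpha\equiv_G\beta$ if and only if $g\subseteq\Gamma(\alpha,\beta)$ for some $g\in G$. If $\alpha$ takes values in $\{0,1\}$, then $|\alpha|$ is its number of ones.

A \emph{monotone circuit} has input gates, constants $0$ and $1$, and binary gates $\wedge$ and $\vee$. Its size is its total number of gates. A circuit with inputs $x_{ij}$ is evaluated on subsets of $[n]^2$. It \emph{decides} $G$ if it accepts $\Gamma(\alpha,\beta)$ exactly when $\alpha\equiv_G\beta$. We denote by $\mu(G)$ the least size of a monotone circuit that decides $G$.

Every permutation is of the form $\Gamma(\alpha,\beta)$. So a monotone circuit deciding $G$ accepts every superset of an element of $G$. It also rejects every subset of $\Gamma(\alpha,\beta)$ when $\alpha\not\equiv_G\beta$. We have
\begin{equation}\label{eq:trivial}
n\le\mu(G)\le 2n|G|,
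\end{equation}
because the circuit must read every $x_{ii}$, and because $\bigvee_{g\in G}\bigwedge_i x_{i,g(i)}$ decides $G$.

A \emph{matching} in $[m]^2$ is a subset of a permutation of $[m]$. We use the following sunflower lemma.

\begin{thm}[{\cite[Lemma 2]{CGRSS}}]\label{thm:sunflower}
There is a constant $C_0$ with the following property. Let $\ell\ge1$ and $0<\varepsilon<1/2$. Every family of at least $(C_0\ell\log^2(\ell/\varepsilon))^\ell$ matchings of size $\ell$ in $[m]^2$ has a subfamily $\mathcal M$ with at least two members such that, for $J=\bigcap\mathcal M$ and independent uniformly random $\alpha,\beta:[m]\to\{0,1\}$,
\[
\Pr[\,M\setminus J\subseteq\Gamma(\alpha,\beta)\text{ for some }M\in\mathcal M\,]\ge1-\varepsilon.
\]
\end{thm}

In~\cite{CGRSS} the colourings are conditioned on $|\alpha|+|\beta|$ being odd. The form above follows by regarding the family as a family in $[m+1]^2$.

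A transitive group is \emph{primitive} if it preserves no nontrivial partition of its points.

\begin{thm}[Mar\'oti~\cite{Mar}]\label{thm:maroti}
If $G\le S_n$ is primitive, then $|G|<n^{1+\log n}$, or $G$ is one of four Mathieu groups, or $A_m^r\le G\le S_m\wr S_r$. In the last case, $G$ acts in the product action on the $n=\binom mk^r$ tuples $(T_1,\ldots,T_r)$ of $k$-subsets of $[m]$, where $1\le k\le m/2$.
\end{thm}

The \emph{Helly dimension} $\kappa(H)$ of a finite group $H$ is the least $\kappa\ge1$ such that every family of left cosets of subgroups of $H$ with empty intersection has at most $\kappa$ members whose intersection is already empty.

\begin{thm}[{Domokos and Szab\'o~\cite[Section 2]{DS}}]\label{thm:helly}
Let $H$ be a finite group. Then $\kappa(H)\le1+\log|H|$, and $\kappa(H)\le\kappa(N)\kappa(H/N)$ for every normal subgroup $N$. If $H$ is abelian and generated by $k$ elements, then $\kappa(H)\le k+1$.
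\end{thm}

We use standard facts on finite groups~\cite{Hup}. In particular, $\log|\Aut H|\le\log^2|H|$, since $H$ has a generating set with at most $\log|H|$ elements. Theorem~\ref{thm:maroti} and Lemma~\ref{lem:structure} below depend on the classification of finite simple groups.

\section{Ground encodings of permutation equations}
The DEDUCE rule of~\cite{KL} compares two rules and equates their right-hand sides when their left-hand sides are equal modulo $E$. Our first definition asks for a set of ground equations that does the same work.

\begin{defn}\label{def:pair}
Let $K=\{a_1,\ldots,a_n,b_1,\ldots,b_n,c,d\}$ be a set of distinct constants, and let
\[
D=\{f(a_1,\ldots,a_n)\approx c,\ f(b_1,\ldots,b_n)\approx d\}.
\]
A \emph{pair encoding} of $G$ is a finite set $Q$ of ground equations, over $K$ and arbitrary uninterpreted symbols other than $f$, such that
\[
Q\cup S\models u\approx v\quad\text{if and only if}\quad D\cup S\cup E\models u\approx v
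\]
for all $u,v\in K$ and every set $S$ of equations between constants of $K$. We denote by $e_2(G)$ the least size of a pair encoding of $G$.
\end{defn}

Call an equivalence $\sim$ on $K$ \emph{closed} if $c\sim d$ holds whenever some $g\in G$ satisfies $a_i\sim b_{g(i)}$ for all $i$. Equality in a model of $D\cup E$ induces a closed equivalence on $K$. Conversely, if $\sim$ is closed, then $K/{\sim}$ becomes such a model when $f$ sends the $G$-orbits of the two argument tuples to the classes of $c$ and $d$, and is constant elsewhere.

It follows that \emph{$Q$ is a pair encoding if and only if its models induce exactly the closed equivalences on $K$}. Sufficiency is clear. For necessity, take $S={\sim}$ in Definition~\ref{def:pair}. This shows that an induced equivalence is closed, and that a closed equivalence is induced by the term model of $Q\cup S$.

Any translation into ground equations that stays correct under later equations yields a pair encoding when it is applied to $D$. Lower bounds on $e_2(G)$ therefore hold for all such translations. In the other direction, a pair encoding translates every ground problem.

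\begin{lem}\label{lem:use}
Let $P$ be a finite set of ground equations in which $f$ occurs only in $f$-rules, and let $Q$ be a pair encoding of $G$. Obtain $P'$ by deleting the $f$-rules and adding a copy of $Q$ for each pair of them. In this copy, $K$ is replaced by the constants of the pair, and all other symbols are fresh. If the ground equations $S$ and the ground terms $s,t$ contain neither $f$ nor fresh symbols, then $P'\cup S\models s\approx t$ if and only if $P\cup S\cup E\models s\approx t$.
\end{lem}
\begin{proof}
In a model of $P'\cup S$, each pair of $f$-rules induces a closed equivalence. So any two $f$-rules whose argument tuples lie in one $G$-orbit have equal right-hand sides. We can therefore interpret $f$ so that $P$ and $E$ hold, without changing the values of $s$ and $t$.

Conversely, take a model of $P\cup S\cup E$. We may assume that it is infinite, by adding elements and letting each function be constant on the tuples that involve them. Each pair of $f$-rules induces a closed equivalence, which is also induced by a countable model of $Q$. Embed the domain of that model injectively into the given one, respecting the values of $K$. Transport the fresh symbols along the embedding and extend them arbitrarily. Doing so for each pair gives a model of $P'\cup S$ with the same values of $s$ and $t$.
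\end{proof}

\begin{thm}\label{thm:circuit}
We have $e_2(G)=O(\mu(G))$ and $\mu(G)=O(e_2(G)^5)$. In particular, $\log e_2(G)=\Theta(\log\mu(G))$.
\end{thm}
\begin{proof}
Take a monotone circuit that decides $G$. We associate constants $v'$ and $v''$ with each gate $v$. For the input $x_{ij}$ they are $a_i$ and $b_j$, and for all other gates they are new. Using new function symbols, let $Q$ consist of the following equations:
\[
\begin{array}{ll}
v'\approx v'' & \text{if $v$ is the constant }1,\\
h_v(u',w')\approx v',\quad h_v(u'',w'')\approx v'' & \text{if }v=u\wedge w,\\
h_v(u')\approx v',\quad h_v(u'')\approx v'',\quad k_v(w')\approx v',\quad k_v(w'')\approx v'' & \text{if }v=u\vee w,\\
h(v')\approx c,\quad h(v'')\approx d & \text{if $v$ is the output.}
\end{array}
\]
Given a model of $Q$, evaluate the circuit on $\{(i,j)\mid a_i=b_j\}$. By induction, $v'=v''$ for every true gate $v$. So the induced equivalence is closed.

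Conversely, let $\sim$ be closed, and evaluate the circuit on $\{(i,j)\mid a_i\sim b_j\}$. For each gate $v$ that is not an input, add to $K/{\sim}$ one new element $v'=v''$ if $v$ is true, and two new elements $v'\ne v''$ otherwise. Each new function symbol occurs in two equations, whose right-hand sides agree whenever their arguments agree. So we obtain a model of $Q$ that induces $\sim$. This proves the first bound.

Now let $Q$ be a pair encoding of size $N$. Every $a_i$ occurs in $Q$, since otherwise $c\approx d$ would already follow from $Q\cup\{a_j\approx b_j\mid j\ne i\}$. Hence $N\ge n$, and the set $T$ consisting of $K$ and the subterms of $Q$ has $O(N)$ elements.

The consequences of $Q\cup S$ on $T$ can be derived by reflexivity, symmetry, transitivity and monotonicity restricted to $T$~\cite{NO}. Together with $Q$, these rules form a propositional Horn system of size $O(N^3)$ on $|T|^2$ atoms. Unfold $|T|^2$ rounds of forward chaining, with $x_{ij}$ as the initial value of the atom $a_i\approx b_j$ and with $c\approx d$ as the output. This gives a monotone circuit of size $O(N^5)$.

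On the input $\Gamma(\alpha,\beta)$, the corresponding set $S$ generates an equivalence that separates $c$ from $d$, and that relates $a_i$ to $b_j$ exactly when $\alpha(i)=\beta(j)$. So $c\approx d$ is derived exactly when $\alpha\equiv_G\beta$.
\end{proof}

The second half of the proof also works if $Q$ contains ground definite Horn clauses, or symbols that obey a fixed finite set of permutation equations. One adds the clauses, and one monotonicity rule for each permitted permutation. Our lower bounds on $e_2$ therefore persist when the target solver supports commutativity, for example.

We turn to lower bounds. A circuit that decides $S_n$ need not compute the perfect matching function, because it has to be correct only on the sets $\Gamma(\alpha,\beta)$. However, the test inputs of~\cite{Raz,CGRSS} are all of this form. The next proof is the approximation argument of~\cite{CGRSS}. We include it because we need a version for even permutations that is uniform in the modulus.

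\begin{lem}\label{lem:hard}
For every $\gamma\in(0,1/3)$ there is $m_0$ such that the following holds for all integers $m\ge m_0$ and $p\ge2$. Suppose that a monotone circuit accepts all even permutations of $[m]$, and rejects $\Gamma(\alpha,\beta)$ for all $\alpha,\beta:[m]\to\{0,1\}$ with $|\alpha|\not\equiv|\beta|\pmod p$. Then its size exceeds $2^{m^\gamma}$.
\end{lem}
\begin{proof}
Put $w=\lceil m^\gamma\rceil$, $\varepsilon=m^{-7w}$ and $\rho=2C_0w\log^2(2w/\varepsilon)$. Since $\rho=O(w^3\log^2m)=o(m)$, we may assume that $1\le\rho\le(m-2w)/10$. Suppose that the circuit has at most $2^w$ gates.

A family of matchings \emph{accepts} $X$ if one of its members is a subset of $X$. We assign to each gate a family of matchings of size at most $w$, with at most $\rho^\ell$ members of each size $\ell$. The gates $0$, $1$ and $x_{ij}$ receive $\emptyset$, $\{\emptyset\}$ and $\{\{(i,j)\}\}$. At any other gate, we do the following.
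\begin{enumerate}
\item For $\vee$, take the union of the two families. For $\wedge$, take all unions of one member from each family that are matchings.
\item While there are more than $\rho^\ell$ members of some size $\ell\in[2w]$, replace a subfamily given by Theorem~\ref{thm:sunflower} with its intersection.
\item Delete the members of size greater than $w$.
\end{enumerate}

Consider a uniformly random permutation. Step 1 is exact on it, and step 2 cannot turn acceptance into rejection. It contains a given matching of size $\ell\le2w$ with probability at most $(m-2w)^{-\ell}$. So step 3 loses it with probability at most $\sum_{\ell>w}10^{-\ell}\le10^{-w}$. The output family therefore accepts it with probability at least $1/2-2^w10^{-w}>1/9$. The nonempty members account for probability at most $\sum_{\ell\ge1}10^{-\ell}=1/9$. Hence the output family contains $\emptyset$ and accepts every input.

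Now consider $\Gamma(\alpha,\beta)$ for uniformly random $\alpha,\beta$. Steps 1 and 3 cannot turn rejection into acceptance, and each replacement in step 2 does so with probability at most $\varepsilon$. Each replacement shrinks the family, so there are at most $(m^2+1)^{2w}\le m^{6w}$ of them per gate. Thus the circuit rejects with probability at most $2^wm^{-w}<1/2$.

Flipping $\alpha(1)$ changes $|\alpha|$ by one, so $|\alpha|\not\equiv|\beta|\pmod p$ has probability at least $1/2$. This is a contradiction.
\end{proof}

\begin{thm}\label{thm:primitive}
Fix $\gamma\in(0,1/3)$ and $\delta\in(0,1/4)$.
\begin{enumerate}
\item[(i)] If $G$ is $A_n$ or $S_n$, then $\log e_2(G)=\Omega(n^\gamma)$.
\item[(ii)] If $G$ is primitive, then $\log e_2(G)=\Omega(\log^\delta|G|)$.
\end{enumerate}
\end{thm}
\begin{proof}
Part (i) follows from Lemma~\ref{lem:hard} with $p=2$ and Theorem~\ref{thm:circuit}.

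For (ii), put $L=\log\mu(G)\ge\log n$. In the first two cases of Theorem~\ref{thm:maroti}, we have $\log|G|=O(L^2)$. Consider the last case, where $m^r\le n$ and $rk\le\log n$.

For $X\subseteq[m]^2$, define a set $Y(X)$ of pairs of points as follows. A pair $(T,T')$ belongs to $Y(X)$ if, for every $s\in[r]$, the relation $X\cap(T_s\times T'_s)$ projects onto both $T_s$ and $T'_s$. The map $Y$ is computed by $O(n^2rk^2)=O(n^3)$ monotone gates. Compose it with a smallest monotone circuit that decides $G$. We check that the result satisfies the hypotheses of Lemma~\ref{lem:hard} with $p=2$.

If $\pi$ is an even permutation, then $Y(\pi)$ is a superset of $(\pi,\ldots,\pi)\in A_m^r\le G$, and so it is accepted.

Next let $\alpha,\beta:[m]\to\{0,1\}$ with $|\alpha|\ne|\beta|$, say $u=|\alpha|<|\beta|=v$. Colour a point $T$ by the set $\alpha^*(T)=\alpha(T_1\cup\cdots\cup T_r)$, and define $\beta^*$ likewise. Then $Y(\Gamma(\alpha,\beta))\subseteq\Gamma(\alpha^*,\beta^*)$. Under $\alpha^*$, the colours $\{1\}$ and $\{0\}$ occur $\binom uk^r$ and $\binom{m-u}k^r$ times, and the same holds for $\beta^*$ with $v$ in place of $u$. Since $v+(m-u)>2k$, we have $v\ge k$ or $m-u\ge k$. Accordingly, $\binom uk<\binom vk$ or $\binom{m-v}k<\binom{m-u}k$. Hence $\alpha^*\not\equiv_G\beta^*$, and the input is rejected.

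Thus $m<m_0$ or $2^{m^\gamma}<\mu(G)+O(n^3)$. In both cases $m=O(L^{1/\gamma})$, and
\[
\log|G|\le rm\log m+r\log r\le m\log n+\log^2n=O(L^{1+1/\gamma}).
\]
Taking $\gamma$ close to $1/3$ and applying Theorem~\ref{thm:circuit} proves (ii).
\end{proof}

Part (ii) also gives lower bounds for groups that are not primitive. Let $\Delta\subseteq[n]$ be partitioned into at least two cells that are permuted by the setwise stabilizer of $\Delta$ in $G$, and let $H$ be the group induced on the cells. Extend a colouring of the cells to $[n]$ by giving one new colour to all points outside $\Delta$. Two colourings are $H$-equivalent exactly when their extensions are $G$-equivalent, so $\mu(H)\le\mu(G)$. Hence $\log e_2(G)=\Omega(\log^\delta|H|)$ whenever $H$ is primitive.

For general groups, we use the following parameter in place of the order.

\begin{defn}
For $G\le S_n$, we denote by $\sigma(G)$ the logarithm of the maximum of $n$ and the orders of the Sylow subgroups of $G$.
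\end{defn}

The next proof uses the fact that the test inputs for matching are also separated by linear equations modulo $p$. This observation goes back to~\cite{BGW,FV}.

\begin{thm}\label{thm:subgroup}
Fix $\delta\in(0,1/14)$. Every $G\le S_n$ has an elementary abelian (possibly trivial) subgroup $H$ with $\log e_2(H)=\Omega(\sigma(G)^\delta)$.
\end{thm}
\begin{proof}
Let $L\ge\log n$ be the maximum of $\log\mu(H)$ over these subgroups. Let $G_p$ be a nontrivial Sylow $p$-subgroup of $G$, and let $A$ be a maximal abelian normal subgroup of $G_p$. Then $A$ is its own centralizer in $G_p$, so $\log|G_p|\le\log|A|+\log^2|A|$.

Choose an inclusion-minimal set of points $\{\omega_1,\ldots,\omega_b\}$ whose pointwise stabilizer in $A$ is trivial. Then $|A|\le n^b$. By minimality, for each $i$ there is $g_i\in A$ of order $p$ that fixes all $\omega_j$ with $j\ne i$. It must move $\omega_i$. Let $\Delta_i$ be the orbit of $\omega_i$ under $\langle g_i\rangle$. Since $A$ is abelian, $g_j$ fixes $\Delta_i$ pointwise for $j\ne i$, whereas $g_i$ acts on it as a $p$-cycle. In particular, the sets $\Delta_i$ are disjoint.

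Put $m=\lfloor\sqrt b\rfloor$, and rename $m^2$ of these objects as $g_{ij}$, $\omega_{ij}$ and $\Delta_{ij}$ with $i,j\in[m]$. For a matrix $Z\in\mathbb F_p^{m\times m}$, put $g_Z=\prod_{i,j}g_{ij}^{Z_{ij}}$. Consider the elementary abelian group
\[
H=\{g_Z\mid\text{all row sums and column sums of $Z$ are }0\}.
\]
Let $I$ be the identity matrix. For $X\subseteq[m]^2$, define colourings $\alpha_X$ and $\beta_X$ of $[n]$ as follows. Both give the colour $*$ to the points outside the sets $\Delta_{ij}$. If $(i,j)\in X$, both give the colour $(i,j)$ to all of $\Delta_{ij}$. If $(i,j)\notin X$, then for $z\in\mathbb F_p$,
\[
\alpha_X(g_{ij}^z(\omega_{ij}))=(i,j,z),\qquad \beta_X(g_{ij}^z(\omega_{ij}))=(i,j,z+I_{ij}).
\]
We have $\alpha_X=\beta_X\circ g_Z$ exactly when $Z+I$ vanishes outside $X$. Hence $\alpha_X\equiv_H\beta_X$ if and only if
\begin{equation}\label{eq:linear}
\text{some matrix over $\mathbb F_p$ that vanishes outside $X$ has all row and column sums }1.
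\end{equation}
As a function of $X$, each bit of $\Gamma(\alpha_X,\beta_X)$ is a constant or a single variable $x_{ij}$. So~\eqref{eq:linear} is computed by a monotone circuit of size at most $\mu(H)$.

Every permutation satisfies~\eqref{eq:linear}. Suppose that $X=\Gamma(\alpha,\beta)$ satisfies it, where $\alpha,\beta:[m]\to\{0,1\}$. Summing the entries in $\alpha^{-1}(1)\times\beta^{-1}(1)$ by rows and by columns gives $|\alpha|\equiv|\beta|\pmod p$.

Lemma~\ref{lem:hard} now gives $m=O(L^{1/\gamma})$, with a constant independent of $p$. Therefore $b=O(L^{2/\gamma})$, $\log|A|=O(L^{1+2/\gamma})$ and $\log|G_p|=O(L^{2+4/\gamma})$. Since $p$ was arbitrary, $\sigma(G)=O(L^{2+4/\gamma})$. Take $\gamma$ close to $1/3$ and apply Theorem~\ref{thm:circuit}.
\end{proof}

We next show that small Sylow subgroups always give small encodings. Listing the group is not enough for this. Disjoint cycles whose lengths are the first $k$ primes generate a group with $\sigma(G)=\log n$ and order $2^{\Omega(\sqrt n)}$. Instead, we pass to a subgroup for which it suffices to check a few orbits at a time.

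\begin{lem}\label{lem:upper}
Let $H\le G\le S_n$.
\begin{enumerate}
\item[(i)] $\mu(G)\le[G:H](\mu(H)+1)$.
\item[(ii)] If $H$ induces a group of order at most $q$ on each of its orbits, then $\mu(H)\le3n(nq)^{\kappa(H)}$.
\end{enumerate}
\end{lem}
\begin{proof}
For (i), note that $\alpha\equiv_G\beta$ if and only if $\alpha\equiv_H\beta\circ t$ for some $t$ in a left transversal of $H$. Each of these tests is a copy of the circuit for $H$ with its inputs renamed.

For (ii), put $\kappa=\kappa(H)$. For an orbit $\Delta$, let $C_\Delta$ be the set of all $h\in H$ such that $\alpha$ and $\beta\circ h$ agree on $\Delta$. This set is empty or a left coset of the stabilizer of $\alpha|_\Delta$. We have $\alpha\equiv_H\beta$ if and only if all the sets $C_\Delta$ have a common element. This holds if and only if any $\kappa$ of them, with repetitions allowed, have a common element.

There are at most $n^\kappa$ choices of orbits. For each choice, $H$ induces at most $q^\kappa$ permutations on their union, so $2nq^\kappa$ gates suffice, as in~\eqref{eq:trivial}. Take the conjunction of these circuits.
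\end{proof}

\begin{lem}\label{lem:structure}
Let $G\le S_n$ and $\sigma=\sigma(G)$. Then $G$ has a subgroup $H$ such that $\log[G:H]=O(\sigma^5)$, $\kappa(H)\le(\sigma+1)^2$, and $H$ induces a group of order $2^{O(\sigma^3)}$ on each of its orbits.
\end{lem}
\begin{proof}
Every prime power dividing $|G|$ is at most $2^\sigma$. Let $R$ be the largest solvable normal subgroup of $G$. The socle of $G/R$ is a product $T_1\times\cdots\times T_t$ of nonabelian simple groups and has trivial centralizer. Hence $|G/R|\le t!\prod_i|\Aut T_i|$. Each $T_i$ has even order, so $t\le\sigma$.

By the classification, each $T_i$ is alternating, of Lie type, or of bounded order. If $T_i=A_m$, then $2^{\lfloor m/2\rfloor-1}$ divides its order, so $m=O(\sigma)$. If $T_i$ is of Lie type in characteristic $p$, then the order formulas~\cite{Wil} show that $|T_i|$ is at most the cube of its $p$-part. In all cases $\log|T_i|=O(\sigma^2)$, and therefore $\log|G/R|=O(\sigma^5)$.

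Let $H$ be a Hall subgroup of $R$ for the set of primes greater than $\sigma$. At most $\sigma$ primes are omitted, so $[R:H]\le2^{\sigma^2}$. This proves the bound on the index.

Let $V$ be a chief factor of $H$. It is an irreducible $\mathbb F_pH$-module of dimension at most $\sigma$, for some prime $p$. Over the algebraic closure of $\mathbb F_p$, it becomes a direct sum of irreducible modules. By the Fong--Swan theorem~\cite[Chapter 10]{Nav}, every irreducible Brauer character of a solvable group lifts to an ordinary irreducible character. So the dimension of each summand divides $|H|$. It is also at most $\sigma$, and hence it equals $1$.

Thus the commutator subgroup $H'$ centralizes every chief factor of $H$, which implies that $H'$ is nilpotent. In a nilpotent group, every coset is a product of cosets in the Sylow subgroups. So the Helly dimension of such a group is the maximum of those of its Sylow subgroups. Theorem~\ref{thm:helly} gives
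\[
\kappa(H)\le\kappa(H')\kappa(H/H')\le(\sigma+1)^2.
\]

Finally, let $B$ be the group induced by $H$ on an orbit $\Delta$, and let $F$ be the Fitting subgroup of $B$. A nontrivial Sylow $p$-subgroup $F_p$ of $F$ is normal in the transitive group $B$. Its orbits therefore have a common length greater than $1$, and $p$ divides $|\Delta|$. So at most $\log n$ primes divide $|F|$. Since $B$ is solvable, $F$ contains its centralizer in $B$. Hence
\[
|B|\le\prod_p|F_p|\,|\Aut F_p|\le2^{(\sigma+\sigma^2)\log n}=2^{O(\sigma^3)}.\qedhere
\]
\end{proof}

\begin{thm}\label{thm:upper}
Every $G\le S_n$ satisfies $\log e_2(G)=O(\sigma(G)^5)$. If $E$ consists of $k$ equations whose permutations commute, then $e_2(G)=O(n^{2k+3})$. In particular, a single permutation equation has a pair encoding of polynomial size.
\end{thm}
\begin{proof}
For the first claim, apply Lemma~\ref{lem:upper} to the subgroup of Lemma~\ref{lem:structure}. For the second, $\kappa(G)\le k+1$ by Theorem~\ref{thm:helly}. A transitive abelian group is regular, so Lemma~\ref{lem:upper}(ii) applies with $H=G$ and $q=n$. In both cases, Theorem~\ref{thm:circuit} turns the circuit into an encoding.
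\end{proof}

\begin{cor}\label{cor:main}
Let $\mathcal G$ be a class of permutation groups that consists of primitive groups or is closed under taking subgroups. Then the following are equivalent, where bounds are in terms of the arity.
\begin{enumerate}
\item[(i)] The groups in $\mathcal G$ have pair encodings of quasi-polynomial size.
\item[(ii)] The Sylow subgroups of the groups in $\mathcal G$ have quasi-polynomial order.
\end{enumerate}
For a class of primitive groups, these conditions hold if and only if the groups themselves have quasi-polynomial order.
\end{cor}
\begin{proof}
Theorem~\ref{thm:upper} shows that (ii) implies (i). If $\mathcal G$ is closed under subgroups, the converse follows from Theorem~\ref{thm:subgroup}. If its members are primitive, then (i) implies by Theorem~\ref{thm:primitive} that their orders are quasi-polynomial, and this implies (ii).
\end{proof}

Lemma~\ref{lem:use} uses quadratically many copies of an encoding. The usual treatment of commutativity uses one copy for each $f$-rule. For translations of this kind, we can prove sharper bounds without circuits.

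\begin{defn}\label{def:rule}
Let $Q$ be a finite set of ground equations without $f$, in which every symbol other than the constants $a_1,\ldots,a_n,c$ is declared \emph{shared} or \emph{private}. Let $P$ be a set of $f$-rules whose constants do not occur in $Q$. For each $f(u_1,\ldots,u_n)\approx u_0$ in $P$, make a copy of $Q$ in which $a_i$ is replaced by $u_i$, $c$ by $u_0$, and the private symbols by fresh ones. Let $Q[P]$ be the union of the copies. We call $Q$ a \emph{rule encoding} of $G$ if
\[
Q[P]\cup S\models u\approx v\quad\text{if and only if}\quad P\cup S\cup E\models u\approx v
\]
for every such finite $P$, all constants $u,v$ of $P$, and every set $S$ of equations between constants of $P$. We denote by $e_1(G)$ the least size of a rule encoding of $G$.
\end{defn}

Two copies of a rule encoding form a pair encoding, so $e_2(G)\le2e_1(G)$. The equations $h(a_{g(1)},\ldots,a_{g(n)})\approx c$ for $g\in G$, with $h$ shared, show that $e_1(G)\le(n+2)|G|$.

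The next proof looks for a step that involves a set of intermediate size, as in lower bounds for monotone arithmetic circuits (cf.~\cite{JS}). The sets are supports, which also appear in lower bounds for symmetric circuits~\cite{DW}. Here no symmetry of $Q$ is assumed. The symmetry comes from instantiating $Q$ in all possible ways.

\begin{thm}\label{thm:rule}
Let $G\le S_n$, and let $t$ be an integer with $1\le t<n$. Suppose that every $U\subseteq[n]$ with $t<|U|\le2t$ has at least $\lambda$ images under $G$. Then $e_1(G)^2\ge\lambda/2$.
\end{thm}
\begin{proof}
We may assume that $G\ne1$. Let $Q$ be a rule encoding of size $N$. Take an infinite set $\mathbb A\supseteq[n]$ of new constants, called atoms. For each tuple $u$ of $n$ distinct atoms, take a new constant $c_u$, and let $Q_u$ be the copy of $Q$ for $f(u)\approx c_u$. Let $\simeq$ be the congruence generated by all these copies.

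A finitary permutation $\pi$ of $\mathbb A$ acts on terms. It permutes the atoms, fixes the shared symbols, and sends $c_u$ and the private symbols of $Q_u$ to their counterparts in $Q_{\pi u}$. This action preserves $\simeq$. A finite set $U\subseteq\mathbb A$ \emph{supports} a class if every $\pi$ that fixes $U$ pointwise fixes the class. Every class has a finite support, and hence a least one~\cite{GP}. We write $\supp(s)$ for the least support of the class of $s$. Then $\supp(\pi s)=\pi(\supp(s))$, and the following hold.
\begin{enumerate}
\item[(a)] The support of a subterm of $Q_u$ consists of entries of $u$.
\item[(b)] If $h$ is shared, then $\supp(h(s_1,\ldots,s_k))\subseteq\bigcup_j\supp(s_j)$.
\item[(c)] $\supp(c_u)$ contains all $n$ entries of $u$.
\end{enumerate}
Only (c) needs an argument. Suppose that $u_i\notin\supp(c_u)$. Exchanging $u_i$ with an atom outside $u$ gives $c_u\simeq c_{u'}$, where $u'$ is not a rearrangement of $u$. This equation follows from finitely many copies of $Q$. It does not follow from $E$ and the corresponding $f$-rules, which contradicts Definition~\ref{def:rule}.

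From now on, let $u=(1,\ldots,n)$. Let $\mathcal U$ be the family of all sets $\supp(s_1)\cup\cdots\cup\supp(s_j)$, where $h(s_1,\ldots,s_k)$ is a subterm of $Q_u$ and $1\le j\le k$. It has at most $N$ members, and they are subsets of $[n]$ by (a).

Let $1\ne g\in G$, extended by the identity to $\mathbb A$, and put $v=gu$. Then $Q_u\cup Q_v\models c_u\approx c_v$. Run congruence closure on the subterm occurrences of $Q_u$ and $Q_v$, starting with one block for each occurrence. A step merges the blocks of the two sides of an equation, or the blocks of two occurrences that have the same head symbol and pairwise merged arguments. The second kind of step includes two occurrences of one constant. All terms in a block are related by $\simeq$, so they have the same support.

Call a block \emph{mixed} if it contains occurrences from both copies. By (c), the run produces a mixed block whose support has more than $t$ elements. Consider the first step that does so. The two blocks that it merges already have this support, so neither of them is mixed. The step therefore merges an occurrence $h(s_1,\ldots,s_k)$ in $Q_u$ with an occurrence $h(s'_1,\ldots,s'_k)$ in $Q_v$.

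Since $u\ne v$, the symbol $h$ is shared or is an atom. It is not an atom, because the support has more than one element. For each $j$, the occurrences $s_j$ and $s'_j$ already lie in one mixed block, so they have a common support with at most $t$ elements. By (b), the union of these supports has more than $t$ elements. Hence the union $U$ of some initial segment of them satisfies $t<|U|\le2t$. By construction, $U\in\mathcal U$ and $g^{-1}(U)\in\mathcal U$.

Thus every $g\ne1$ maps some member of $\mathcal U$ whose size lies in $(t,2t]$ onto a member of $\mathcal U$. A given pair of such members accounts for at most $|G|/\lambda$ elements $g$. So $|G|/2\le|G|-1\le N^2|G|/\lambda$.
\end{proof}

\begin{cor}\label{cor:rule}
We have $e_1(S_n)=2^{\Theta(n)}$. If $G=AGL(m,2)$ acts on the $n=2^m$ points of $\mathbb F_2^m$, then $|G|^{1/8-o(1)}\le e_1(G)\le|G|^{1+o(1)}$ as $m\to\infty$.
\end{cor}
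\begin{proof}
For $S_n$ with $n\ge3$, Theorem~\ref{thm:rule} applies with $t=\lfloor n/3\rfloor$ and $\lambda=\binom nt\ge3^t$. For the upper bound, take shared symbols $h$, $k$ and $z_\emptyset$, and a private constant $z_T$ for each nonempty $T\subseteq[n]$. Consider the equations
\[
h(z_{T\setminus\{i\}},a_i)\approx z_T\quad(i\in T\subseteq[n]),\qquad k(z_{[n]})\approx c,
\]
which have size $O(n2^n)$. In any model, two copies whose argument tuples are rearrangements of each other give the same value to $z_{[n]}$, and hence to $c$. So a symmetric $f$ satisfying $P$ can be defined. Conversely, a model of $P\cup S\cup E$ extends to a model of the copies. Add its finite multisets as new elements, interpret $z_T$ as the multiset of the arguments indexed by $T$, and interpret $h$ as insertion and $k$ as $f$.

For $AGL(m,2)$, we have $|G|=2^{m^2+O(m)}$, and the upper bound is $(n+2)|G|$. Put $j=\lfloor m/2\rfloor$ and $t=2^j$. A set $U$ with $t<|U|\le2t$ contains an affinely independent tuple of $j+1$ points. There are at least $(n/2)^{j+1}$ such tuples in $\mathbb F_2^m$, and $G$ is transitive on them. The stabilizer of $U$ maps the chosen tuple into $U^{j+1}$. So the number of images of $U$ is at least
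\[
\left(\frac{n}{2|U|}\right)^{j+1}\ge2^{(m-j-2)(j+1)}=2^{m^2/4-O(m)},
\]
and Theorem~\ref{thm:rule} gives the lower bound.
\end{proof}

\section{Example of a theory without small encodings}
Let $f$ have $n=2m^2$ arguments, arranged in an $m\times m$ array of cells with two arguments in each cell. Let $\tau_{ij}$ exchange the two arguments of the cell $(i,j)$. We denote the constants in this cell by $a_{ij},\bar a_{ij}$ in the first rule of $D$, and by $b_{ij},\bar b_{ij}$ in the second.

First let $E_1$ contain one equation for each $\tau_{ij}$. Its group has order $2^{m^2}$, but it has the following pair encoding of size $O(n)$:
\[
\begin{array}{l}
h_{ij}(a_{ij},\bar a_{ij})\approx u_{ij},\quad h_{ij}(\bar a_{ij},a_{ij})\approx u_{ij},\quad h_{ij}(b_{ij},\bar b_{ij})\approx v_{ij}\qquad(i,j\in[m]),\\[2pt]
k(u_{11},\ldots,u_{mm})\approx c,\quad k(v_{11},\ldots,v_{mm})\approx d.
\end{array}
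\]
Congruence closure merges $u_{ij}$ with $v_{ij}$ exactly when the two cells agree up to an exchange. Once this has happened in every cell, it merges $c$ with $d$. This family shows that Corollary~\ref{cor:main} needs a hypothesis on the class.

Now let $E_2$ contain one equation for each permutation
\[
\tau_{11}\tau_{1j}\tau_{i1}\tau_{ij}\qquad(2\le i,j\le m).
\]
These permutations commute, each of them moves eight arguments, and $E_1\models E_2$. The corresponding matrices form a basis of the matrices over $\mathbb F_2$ with zero row and column sums. So $E_2$ generates the group $H$ from the proof of Theorem~\ref{thm:subgroup}, with $p=2$. By that proof and Theorem~\ref{thm:circuit}, every pair encoding for $E_2$ has size $2^{\Omega(n^\delta)}$ for each $\delta<1/6$.

On the other hand, $E_2$ is easy to build in. When two flat terms are compared, each cell permits none, one or both of the values $Z_{ij}\in\mathbb F_2$. These conditions and the row and column sums form a linear system. Gaussian elimination therefore decides the side condition of DEDUCE in time polynomial in $n$.

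\section{Conclusion}
We have studied the cost of replacing permutation equations by ground equations that stay correct under later additions. For classes of primitive groups and for classes closed under subgroups, this cost is quasi-polynomial exactly when the Sylow subgroups have quasi-polynomial order. The cost is $2^{n^{\Omega(1)}}$ for fully symmetric symbols and for the commuting equations of Section~4, although in both cases the built-in equality test takes polynomial time. This gives an unconditional reason for treating permutation equations as Kim and Lynch do.

Our results concern the size of encodings, and we have not analysed the time needed to construct them. The exponents for pair encodings are not optimized. In particular, we have not examined whether Rao's recent bound of $2^{\Omega(\sqrt m)}$ for perfect matching (see~\cite[Section 2]{Kar}) extends to Lemma~\ref{lem:hard}. We also do not determine $e_2(G)$ for every individual group. Section~4 shows that such a description would have to depend on the action of $G$, and could not be monotone under inclusion.

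\end{document}
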